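\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,enumerate}
\usepackage[round]{natbib}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Corollary]{corollary}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\title{Certified Data Removal by Change of Variables:\\ A Counterexample and a Short Corrected Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deletion certificate should guarantee that an updated model is distributed almost like a retrained one. Does a small gradient residual provide such a guarantee? The main theorem of Guo, Goldstein, Hannun and van der Maaten says that it does, for one Newton step on a randomly perturbed loss. We show that both parts of that theorem are false as stated, already for logistic regression on two points, so it has no proof at full strength. We then give a short proof of a corrected theorem for the same algorithm and the same noise. For logistic regression with enough samples, the corrected theorem recovers both original guarantees with their original constants, in every dimension.
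\end{abstract}

\section{Introduction}

When someone withdraws a record from a training set, the owner of the model would like to avoid retraining. \citet{guo} proposed an inexpensive alternative for linear models: add a random linear term to the training loss, and answer a deletion request with one Newton step. Their main theorem (Theorem~3 of that paper) asserts that the result is indistinguishable from a retrained model once the noise is scaled to a bound on the gradient that the step leaves behind. How simply can this be proved?

It cannot be proved as stated. The leftover gradient is a function of the noise, and it can squeeze a set of noise vectors into a much smaller set. In Theorem~\ref{thm:counter} this happens for logistic regression in one dimension, and both guarantees fail. We therefore do not deliver a proof of the original statement. We prove a corrected one, Theorem~\ref{thm:main}, which takes this change of volume into account.

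The proof starts from the fact that removal with noise $b$ is exactly retraining with another noise vector $T(b)$. The pure guarantee then takes one line, and the same line shows that the correction is necessary. The Gaussian guarantee takes half a page. We use no result of \citet{guo} and no theorem about the Gaussian mechanism. Finally, we verify the added hypothesis for logistic regression and for general smooth losses.

\section{Certified Removal}

Let $A$ be a randomized learning algorithm and $M$ a removal mechanism. Take a dataset $\calD\subseteq\mathcal X$ of $n\ge2$ samples, delete one sample $x$, and call the remainder $\calD'$. Let $P$ be the law of $M(A(\calD),\calD,x)$ and $Q$ the law of $A(\calD')$. Following \citet{guo}, $M$ performs $(\epsilon,\delta)$-\emph{certified removal}, or is $(\epsilon,\delta)$-CR, if
\[
P(S)\le e^\epsilon Q(S)+\delta\qquad\text{and}\qquad Q(S)\le e^\epsilon P(S)+\delta
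\]
for all Borel sets $S$ and all pairs $(\calD,x)$. The case $\delta=0$ is called $\epsilon$-CR. Our positive results treat one pair $(\calD,x)$ at a time. They thus apply to any family of pairs on which their hypotheses hold, such as those of a given size $n$.

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_*$ for the nuclear norm (the sum of the singular values). Recall that $\|B\|\le\|B\|_*$, $|\tr B|\le\|B\|_*$ and $\|BB'\|_*\le\|B\|_*\|B'\|$. The Jacobian matrix of a map $u$ is $\partial u$.

\section{Removal Mechanisms}

We first study an arbitrary convex loss and then turn to specific losses. The three theorems are proved in the appendix.

\subsection{Linear Classifiers}

Let $\calD=\{(x_i,y_i)\}_{i=1}^n$ with $x_i\in\R^d$, let $\lambda>0$, and let $\ell(z,y)$ be convex and $C^2$ in $z$. Primes denote derivatives in $z$. Set
\[
L(w;\calD)=\sum_{(x,y)\in\calD}\ell(w^\top x,y)+\frac{\lambda|\calD|}{2}\|w\|^2,
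\qquad L_b(w;\calD)=L(w;\calD)+b^\top w .
\]
The algorithm $A$ draws $b$ from a density $p$ and returns the minimizer $A_b(\calD)$ of $L_b(\cdot;\calD)$. By strong convexity, $b\mapsto A_b(\calD)$ is a $C^1$ diffeomorphism of $\R^d$, with inverse $w\mapsto-\nabla L(w;\calD)$.

\paragraph{Removal mechanism.} Number the samples so that the last one is deleted, and put $m=n-1$. Given $w=A_b(\calD)$, the Newton mechanism $M$ returns $w^-=w+s$, where
\[
s=H^{-1}\Delta,\qquad H=\nabla^2L(w;\calD'),\qquad \Delta=\lambda w+\ell'(w^\top x_n,y_n)\,x_n .
\]
Since $b=-\nabla L(w;\calD')-\Delta$, the \emph{gradient residual} is
\begin{equation}\label{eq:u}
u(b):=\nabla L_b(w^-;\calD')=\nabla L(w+s;\calD')-\nabla L(w;\calD')-Hs .
\end{equation}

\paragraph{The original claim.} Theorem~3 of \citet{guo} assumes that $\|u(b)\|\le\epsilon'$ always holds.\footnote{The printed hypothesis has $\nabla L$ in place of $\nabla L_b$, but the proof uses $u$. If the printed bound is meant only for $b=0$, it is a weaker hypothesis, and Theorem~\ref{thm:counter} still refutes the claim. If it is meant literally for all $b$, it is never satisfied. Indeed, take a unit vector $v$ with $x_n\in\R v$, and let $w=av$. For large $a$, the vector $\Delta$ is a positive multiple of $v$, so $v^\top w^-\ge a$. Hence $\nabla L(w^-;\calD')$ is unbounded.} It considers two noise distributions:
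\begin{align}
&p(b)\propto e^{-\epsilon\|b\|/\epsilon'},\label{eq:lap}\\
&b\sim\mathcal N(0,\sigma^2I),\quad \sigma=c\epsilon'/\epsilon,\quad c>0.\label{eq:gauss}
\end{align}
It concludes that $M$ is (i) $\epsilon$-CR under \eqref{eq:lap}, and (ii) $(\epsilon,1.5e^{-c^2/2})$-CR under \eqref{eq:gauss}.

\paragraph{Removal as a change of noise.} Define $T(b)=b-u(b)$. Then $\nabla L(w^-;\calD')+T(b)=0$, which says that
\begin{equation}\label{eq:key}
w^-=A_{T(b)}(\calD').
\end{equation}
The updated model and the retrained model are the images of $T(b)$ and of $b$ under the same diffeomorphism. So \emph{in the definition of certified removal we may take $P$ to be the law of $T(b)$ and $Q$ the law of $b$.} We do so from now on.

\paragraph{Insufficiency of a residual bound.} A bound on $u$ limits how far $T$ moves points. It does not prevent $T$ from having a critical point, where probability piles up.

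\begin{restatable}{theorem}{restateCounterexample}\label{thm:counter}
Let $d=1$, $\ell(z,y)=\log(1+e^{-yz})$, $\lambda=10^{-4}$ and $\mathcal X=\calD=\{(1,+1),(\tfrac12,-1)\}$. Then $|u(b)|\le3$ for all $b$, whichever sample is deleted. Nevertheless, for every $\epsilon>0$ and $\epsilon'\ge3$:
\begin{enumerate}[(i)]
\item under \eqref{eq:lap}, $M$ is not $\tilde\epsilon$-CR for any finite $\tilde\epsilon$;
\item under \eqref{eq:gauss}, $M$ is not $(\epsilon,1.5e^{-c^2/2})$-CR once $c$ is large enough.
\end{enumerate}
\end{restatable}

The gap in the original argument is in the proof of its Theorem~2, which writes the density of $b-u$ as a convolution. That step treats $u$ as independent of $b$. But $u$ is a continuous function of $b$, so independence would make it constant. The constant would be zero, because $\Delta=0$ when $w$ minimizes $\frac\lambda2\|w\|^2+\ell(w^\top x_n,y_n)$. Independence therefore holds only when the Newton step is exact. This gap is separate from the one reported in the errata of \citet{guo}, which concerns the size of $\epsilon'$.

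\paragraph{Achieving certified removal.} The missing quantity is the \emph{volume distortion} of $T$. This is the least $\eta\ge0$ such that
\[
e^{-\eta}\int g(b)\,db\ \le\ \int g(T(b))\,db\ \le\ e^{\eta}\int g(b)\,db
\qquad\text{for all Borel }g\ge0,
\]
with $\eta=\infty$ if there is none. We also use $\kappa=\sup_b\|\partial u(b)\|_*$, with $\kappa=\infty$ if $u$ is not $C^1$. Both are taken in the worst case over the pairs $(\calD,x)$ under consideration.

\begin{restatable}{theorem}{restateMain}\label{thm:main}
Suppose that $\|u(b)\|\le\epsilon'$ for all $b$.
\begin{enumerate}[(i)]
\item Under \eqref{eq:lap}, $M$ is $(\epsilon+\eta)$-CR if $\eta<\infty$, and it is not $\tilde\epsilon$-CR for any $\tilde\epsilon<\eta-\epsilon$. If $\kappa<1$, then $\eta\le-\log(1-\kappa)$.
\item Under \eqref{eq:gauss}, if $\epsilon\le1$ and $(1+c^2/\epsilon)\,\kappa\le\frac12$, then $M$ is $(\epsilon,1.5e^{-c^2/2})$-CR.
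\end{enumerate}
\end{restatable}

Part (i) uses only the original hypothesis, and it determines the best removal parameter to within $\epsilon$. In particular, as the noise grows, that parameter tends to $\eta$, which need not be zero. Part (ii) has exactly the original conclusion, under two added conditions.

\subsection{Practical Considerations}

\paragraph{Bounds on the residual and its derivative.} The third derivative of the loss controls both $u$ and $\partial u$. Write $z_i=w^\top x_i$ and $s_i=s^\top x_i$.

\begin{restatable}{theorem}{restateResidual}\label{thm:residual}
Let $\ell$ be $C^3$ and $\|x_i\|\le1$ for all $i$. Fix $b$, and suppose that
\[
|\ell'''(z,y_i)|\,|s_i|\le\alpha\qquad\text{and}\qquad|\ell'''(z,y_i)|\,s_i^2\le\beta
\]
for all $i\le m$ and all $z$ between $z_i$ and $z_i+s_i$. Then
\[
\|u(b)\|\le m\beta/2\qquad\text{and}\qquad\|\partial u(b)\|_*\le(1+\alpha/\lambda)^2-1 .
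\]
\end{restatable}

For least squares we may take $\alpha=\beta=0$, so removal is exact, as \citet{guo} observed.

\paragraph{Logistic regression.} Here $\ell(z,y)=\phi(yz)$ with $y=\pm1$ and $\phi(z)=\log(1+e^{-z})$. Since $\phi'''(z)=-\phi''(z)\tanh(z/2)$, we have
\begin{equation}\label{eq:logistic}
|\phi'(z)|\le1,\qquad|\phi'''(z)|\le\phi''(z)=\frac1{2+2\cosh z}\le\frac1{4+z^2},\qquad|z|\,\phi''(z)\le\frac14 .
\end{equation}
The worst-case residual bound of \citet{guo} for this loss is $\epsilon'=1/(\lambda^2m)$. Their errata point out that its derivation does not cover all $b$, because $w$ is unbounded. We show that the bound holds anyway when $\lambda\le1$ and $\|x_i\|\le1$.

The unbounded terms $\lambda mw$ cancel in the identity
\[
H(ms-w)=m\,\ell'(z_n,y_n)\,x_n-\sum_{i\le m}z_i\,\phi''(z_i)\,x_i .
\]
The right side has norm at most $5m/4$, and $H\succeq\lambda mI$, so $\|ms-w\|\le5/(4\lambda)$. If $z=z_i+\theta s_i$ with $\theta\in[0,1]$, then $(m+\theta)s_i=z+(ms-w)^\top x_i$. Using $\lambda\le1$ and then Cauchy--Schwarz,
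\[
(\lambda ms_i)^2\le\big(|z|+\tfrac54\big)^2\le\big(1+\tfrac{25}{64}\big)(z^2+4)\le1.4\,(z^2+4).
\]
By \eqref{eq:logistic}, Theorem~\ref{thm:residual} applies for every $b$ with $\alpha=0.6/(\lambda m)$ and $\beta=1.4/(\lambda m)^2$. Therefore $\|u\|\le0.7\epsilon'$, and $\kappa\le1.32\epsilon'$ whenever $\epsilon'\le1/3$.

Now let $\epsilon\le1$. If $\epsilon'\le\epsilon/6$, then $\kappa\le0.22\epsilon$, so $\eta\le\kappa/(1-\kappa)\le0.3\epsilon$. The pair $(0.7\epsilon,0.7\epsilon')$ defines the same density \eqref{eq:lap} as $(\epsilon,\epsilon')$, and Theorem~\ref{thm:main}(i) for that pair gives $\epsilon$-CR. If instead $(1+c^2/\epsilon)\epsilon'\le1/3$, then Theorem~\ref{thm:main}(ii) applies. We have recovered both original guarantees, with no dependence on $d$.

\begin{corollary}\label{cor:logistic}
Consider logistic regression on datasets of size $n$ with $\|x_i\|\le1$. Let $\lambda,\epsilon\in(0,1]$ and $\epsilon'=1/(\lambda^2(n-1))$.
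\begin{enumerate}[(i)]
\item Under \eqref{eq:lap}, $M$ is $\epsilon$-CR if $\lambda^2(n-1)\ge6/\epsilon$.
\item Under \eqref{eq:gauss}, $M$ is $(\epsilon,1.5e^{-c^2/2})$-CR if $\lambda^2(n-1)\ge3(1+c^2/\epsilon)$.
\end{enumerate}
\end{corollary}

\paragraph{General smooth losses.} Suppose that $\ell$ is $C^3$ and that, for some $C,\gamma>0$ and all $i$ and $w$,
\begin{equation}\label{eq:general}
\|x_i\|\le1,\qquad\|\ell'(w^\top x_i,y_i)\,x_i\|\le C,\qquad|\ell'''|\le\gamma .
\end{equation}
These are the conditions of Theorem~1 of \citet{guo} for a $C^3$ loss, and we use its bound $\epsilon'=4\gamma C^2/(\lambda^2m)$. Assume that $\epsilon'\le C/3$.

If $\|b\|\le Cn/2$, then $\nabla L_b(w;\calD)=0$ gives $\lambda\|w\|\le1.5C$, so $\|s\|\le2.5C/(\lambda m)$. On this ball, Theorem~\ref{thm:residual} with $\alpha=\gamma\|s\|$ and $\beta=\gamma\|s\|^2$ gives
\[
\|u\|\le0.8\epsilon'\qquad\text{and}\qquad\|\partial u\|_*\le1.4\epsilon'/C .
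\]
Choose a $C^1$ function $h$ with $0\le h'\le1$, $h\le Cn/2$, and $h(r)=r$ for $r\le Cn/3$. The radial map $\psi(b)=h(\|b\|)\,b/\|b\|$, with $\psi(0)=0$, is $C^1$ and has $\|\partial\psi\|\le1$. Hence $u\circ\psi$ satisfies both bounds everywhere.

The proof of Theorem~\ref{thm:main} uses nothing else about $u$, so it compares $b-u(\psi(b))$ with $b$. If $\epsilon'\le C\epsilon/9$, then $\kappa\le\epsilon/6$ and $\eta\le0.2\epsilon$ for this map, and we apply part (i) with $(0.8\epsilon,0.8\epsilon')$. If $(1+c^2/\epsilon)\epsilon'\le C/3$, we apply part (ii). Finally, $b-u(\psi(b))=T(b)$ outside an event of probability $\tau=\Pr(\|b\|>Cn/3)$. Returning to $T(b)$ adds at most $e^\epsilon\tau$ to $\delta$.

\begin{corollary}\label{cor:general}
Consider a $C^3$ loss and datasets of size $n$ that satisfy \eqref{eq:general}. Let $\epsilon\in(0,1]$, $\epsilon'=4\gamma C^2/(\lambda^2(n-1))$ and $\tau=\Pr(\|b\|>Cn/3)$.
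\begin{enumerate}[(i)]
\item Under \eqref{eq:lap}, $M$ is $(\epsilon,3\tau)$-CR if $\epsilon'\le C\epsilon/9$.
\item Under \eqref{eq:gauss}, $M$ is $(\epsilon,1.5e^{-c^2/2}+3\tau)$-CR if $(1+c^2/\epsilon)\epsilon'\le C/3$.
\end{enumerate}
\end{corollary}

In case (ii) we have $\sigma\le C/(3c)$, so $\tau\le\Pr(\chi^2_d>c^2n^2)$.

\section{Related Work}

The definition, the mechanism and the noise calibrations are those of \citet{guo}, and the first bound in Theorem~\ref{thm:residual} is a variant of their Taylor estimate. Later work on unlearning features, labels and graph data invokes their guarantee \citep{warnecke,chien}. We have not examined whether those results survive. We know of no earlier counterexample to the guarantee or repair of it. Methods that add fresh noise after optimization \citep{iyengar,sekhari,zou} do not rely on the faulty step, but they are different mechanisms.

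Analyzing loss perturbation through a density ratio and a Jacobian goes back to \citet{chaudhuri}, and to \citet{kifer} for Gaussian noise. \citet{redberg} and \citet{agarwal} found a related oversight in the Gaussian analysis of exact minimizers, where the dependence between the noise and the minimizer had been ignored. The work closest to our positive results is that of \citet{watkins}. They prove differential privacy for a gradient descent iterate on a perturbed loss by showing that it is a diffeomorphic image of the noise. They also use nuclear norms of sums of rank-one matrices to avoid factors of $d$, and they truncate the noise to a ball. Both devices appear above.

The tools in the proof of Theorem~\ref{thm:main}(ii) are classical. The identity $\E J_t=1$ used there is the finite-dimensional case of the formula of \citet{ramer} for nonlinear shifts of a Gaussian measure. Comparing $J_1^t$ with $J_t$ is the usual way to bound moments of Girsanov densities. The passage from moments to $(\epsilon,\delta)$ follows \citet{mironov}, with a weak form of the sharpening by \citet{canonne}. Some upper limit on $\epsilon$ is needed for this noise calibration even when the shift is constant \citep{balle}.

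\section{Conclusion}

A Newton removal step amounts to retraining with the noise $b-u(b)$. A bound on $u$ alone does not certify it, but a bound on $u$ and its derivative does, by a short change-of-variables argument. Three questions remain. (1) Corollary~\ref{cor:logistic} needs $\lambda^2n$ to be large, which excludes weakly regularized models. Theorem~\ref{thm:counter} shows that some condition is needed, but ours may not be the best. (2) Our bounds are fixed before $b$ is drawn. They do not justify certificates computed only from the realized residual, as in Algorithm~2 of \citet{guo}. (3) We have treated a single deletion. Identity \eqref{eq:key} also holds for the residual after many deletions, but $\kappa$ would have to be bounded again.

\appendix
\section{Appendix}

Each theorem is restated and then proved. By \eqref{eq:key}, certified removal is a comparison between the laws of $T(b)$ and $b$.

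\restateCounterexample*

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
\emph{The residual is bounded.} Let $(x,y)$ be the retained sample, and put $a=yx$ and $h=a^2\phi''(aw)$. Then $H=\lambda+h$, and \eqref{eq:u} reads
\[
u=a\,[\phi'(aw+as)-\phi'(aw)]-hs .
\]
The first term is at most $1$ in absolute value, since $-1<\phi'<0$. By \eqref{eq:logistic},
\[
|hs|\le\frac{h\,(\lambda|w|+1)}{\lambda+h}\le h|w|+1\le\frac54 .
\]
Hence $|u|\le3$.

\emph{The map $T$ has a critical point.} Delete $(\frac12,-1)$. Then $w^-=N(w)$, where
\[
N(w)=w+\frac{\lambda w+(2+2e^{-w/2})^{-1}}{\lambda+\phi''(w)} .
\]
We have $N(0)=1/(1+4\lambda)<1$ and $N(8)>8$. At $w=-8$ the numerator exceeds $\frac1{112}-0.0008>0.008$, because $e^4<55$, and the denominator is below $10^{-4}+e^{-8}<0.0005$. Thus $N(-8)>8$. So $N$ has an interior minimum on $[-8,8]$, where $N'$ vanishes. Since $T(b)=-\nabla L(N(A_b(\calD));\calD')$, the chain rule gives a point $b_0$ with $T'(b_0)=0$.

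\emph{Both guarantees fail.} Let $I_r=[b_0-r,b_0+r]$ and $S_r=T(I_r)$. The interval $S_r$ has length $|S_r|=o(r)$ as $r\to0$, and
\[
\Pr(T(b)\in S_r)\ge\Pr(b\in I_r).
\]
Under \eqref{eq:lap}, the right side is $(2p(b_0)+o(1))\,r$ with $p(b_0)>0$, whereas $\Pr(b\in S_r)\le p(0)|S_r|=o(r)$. This proves (i).

For (ii), fix $r>0$ with $e^\epsilon|S_r|\le r$. The sets $I_r$ and $S_r$ do not depend on $c$. As $c\to\infty$,
\[
\Pr(T(b)\in S_r)-e^\epsilon\Pr(b\in S_r)\ \ge\ \frac{(2-o(1))\,r-r}{\sigma\sqrt{2\pi}}
=\frac{(1-o(1))\,r\epsilon}{c\,\epsilon'\sqrt{2\pi}} .
\]
This is of order $1/c$, so it eventually exceeds $1.5e^{-c^2/2}$.
\end{proof}

\restateMain*

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) By the triangle inequality, $p(b)$ and $p(T(b))$ agree to within a factor $e^\epsilon$. So for Borel $f\ge0$ and $g=fp$,
\[
e^{-\epsilon}\int g(T(b))\,db\ \le\ \E f(T(b))\ \le\ e^{\epsilon}\int g(T(b))\,db,
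\qquad\text{while}\qquad\E f(b)=\int g(b)\,db .
\]
Being $\tilde\epsilon$-CR means that $\E f(T(b))$ and $\E f(b)$ agree to within a factor $e^{\tilde\epsilon}$ for all such $f$. Since $p>0$, the function $g$ ranges over all nonnegative Borel functions. Hence $M$ is $(\epsilon+\eta)$-CR, and if $M$ is $\tilde\epsilon$-CR then $\eta\le\epsilon+\tilde\epsilon$.

To bound $\eta$, let $|t|\kappa<1$ and write $B=\partial u(b)$. The map $tu$ is a contraction, so $b\mapsto b-tu(b)$ is a $C^1$ diffeomorphism of $\R^d$. Its Jacobian determinant is positive, and
\begin{equation}\label{eq:logdet}
\log\det(I-tB)=-\sum_{k\ge1}\frac{t^k\tr B^k}{k},\qquad|\tr B^k|\le\kappa^k .
\end{equation}
If $\kappa<1$, taking $t=1$ gives $|\log\det\partial T|\le-\log(1-\kappa)$. A change of variables then gives $\eta\le-\log(1-\kappa)$.

\medskip
(ii) Put $q=c^2/\epsilon$. We may assume that $c^2>2/3$, since otherwise $1.5e^{-c^2/2}>1$. As $\epsilon\le1$, we then have $1+q>5/3>e^{\epsilon/2}$. For $|t|\le1+q$, define
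\[
J_t=\frac{p(b-tu)}{p(b)}\det(I-tB)
=\exp\Big(\frac{t\,b^\top u}{\sigma^2}-\frac{t^2\|u\|^2}{2\sigma^2}\Big)\det(I-tB),
\]
and let $J=J_1$. The change of variables $b\mapsto b-tu(b)$ gives
\begin{equation}\label{eq:cov}
\E J_t=1\qquad\text{and}\qquad\Pr(b\in S)=\E\big[J\,\mathbf 1_S(T(b))\big].
\end{equation}

Take $t=-q$ or $t=1+q$. In both cases $t^2-t=q(1+q)$, and $|t^k-t|\le(1+q)^k$ for $k\ge2$. Also $\|u\|^2/\sigma^2\le\epsilon/q$. The term $b^\top u$ cancels in $J^t/J_t$, so \eqref{eq:logdet} and $(1+q)\kappa\le\frac12$ give
\[
\log\frac{J^t}{J_t}=\frac{(t^2-t)\|u\|^2}{2\sigma^2}+\sum_{k\ge2}\frac{(t^k-t)\tr B^k}{k}
\ \le\ \frac{c^2+\epsilon}{2}+\sum_{k\ge2}\frac{2^{-k}}{k} .
\]
The last sum is at most $1/4<\log1.5$. Since $\E J_t=1$, we obtain $\E J^t\le1.5\,e^{(c^2+\epsilon)/2}$ for both values of $t$.

For every $a>0$ we have $1-a\le a^{-q}/(1+q)$. This is trivial for $a\ge1$, and for $a<1$ it follows from $a^q(1-a)\le\int_a^1r^q\,dr$. Taking $a=e^\epsilon J$ and $a=e^\epsilon/J$ gives
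\[
1-e^\epsilon J\le\frac{e^{-c^2}J^{-q}}{1+q}\qquad\text{and}\qquad J-e^\epsilon\le\frac{e^{-c^2}J^{1+q}}{1+q} .
\]
Multiply each inequality by $\mathbf 1_S(T(b))$ and take expectations. By \eqref{eq:cov}, the left sides become
\[
\Pr(T(b)\in S)-e^\epsilon\Pr(b\in S)\qquad\text{and}\qquad\Pr(b\in S)-e^\epsilon\Pr(T(b)\in S).
\]
Each right side is at most $1.5\,e^{-c^2/2}\,e^{\epsilon/2}/(1+q)\le1.5\,e^{-c^2/2}$.
\end{proof}

\restateResidual*

\begin{proof}[Proof of Theorem~\ref{thm:residual}]
The regularizer cancels in \eqref{eq:u}, leaving
\[
u=\sum_{i\le m}\big[\ell'(z_i+s_i,y_i)-\ell'(z_i,y_i)-\ell''(z_i,y_i)\,s_i\big]\,x_i .
\]
By Taylor's theorem in one variable, each bracket is at most $\beta/2$ in absolute value. This proves the first bound.

For the second, put
\[
K=\nabla^2L(w;\calD),\qquad\tilde H=\nabla^2L(w^-;\calD'),\qquad R=\sum_{i\le m}\ell'''(z_i,y_i)\,s_i\,x_ix_i^\top .
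\]
Differentiating $Hs=\Delta$ with respect to $w$ gives $H\,\partial_ws+R=K-H$, so $\partial_ww^-=H^{-1}(K-R)$. Since $\partial_bw=-K^{-1}$ and $T=-\nabla L(w^-;\calD')$,
\[
I-\partial u=\partial T=\tilde HH^{-1}(K-R)K^{-1}=\big(I+(\tilde H-H)H^{-1}\big)\big(I-RK^{-1}\big).
\]
Both $R$ and $\tilde H-H$ have the form $\sum_{i\le m}a_ix_ix_i^\top$ with $|a_i|\le\alpha$, the latter by the mean value theorem. Their nuclear norms are therefore at most $m\alpha$. Moreover $\|H^{-1}\|,\|K^{-1}\|\le1/(\lambda m)$. So each of the two factors differs from $I$ by at most $\alpha/\lambda$ in nuclear norm, and expanding the product gives $\|\partial u\|_*\le2\alpha/\lambda+(\alpha/\lambda)^2$.
\end{proof}

\end{document}
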